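# A LIFTED DUAL GAP FUNCTION FOR NONLINEAR QUASI-VARIATIONAL INEQUALITIES WITHOUT GRAPH-CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harms, Hoheisel, and Kanzow obtained a smooth unconstrained reformulation of quasi-variational inequalities (QVIs) in $\mathbb R^n$ with an affine operator and a graph-convex constraint mapping. We remove both restrictions at the cost of one additional variable. The operator may be any difference-of-convex (DC) mapping. The constraints need to be convex only in the test variable, and are described by a $C^{1,1}$ mapping into which the state enters through a DC mapping. The resulting dual gap function has a globally Lipschitz gradient, even for nonsmooth data, and its zeros yield exactly those solutions which have a multiplier. No constraint qualification is needed for this. For $C^{1,1}$ data, a regularity condition ensures that all stationary points are zeros. It holds for strongly monotone Lipschitz QVIs with a graph-convex constraint mapping under the Nesterov–Scrimali condition. In that case, the gradient method recovers the solution from every starting point, whereas the earlier dual gap function can have nonglobal local minima.

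**Key Words:** Quasi-variational inequality, dual gap function, DC optimization, Toland–Singer duality, stationary point, error bound, global convergence.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$, and let $S:\mathbb R^n\rightrightarrows\mathbb R^n$ have closed and convex, possibly empty, values. The *quasi-variational inequality (QVI)* asks for a point $x\in S(x)$ with

$$F(x)^T(z-x)\ge 0\qquad\forall z\in S(x). \tag{1}$$

The problem goes back to work on impulse control [1]. Solution methods include fixed point schemes [17], penalty methods [18], methods based on the KKT conditions [6, 7], and decomposition techniques [16].

Our subject is the reformulation of (1) as a smooth unconstrained minimization problem. Fukushima's regularized gap function [8] extends to QVIs [5, 22], but it is generally nonsmooth outside the moving set case and its generalization in [12]. Conditions under which its generalized stationary points are solutions are given in [2]. Smooth merit functions can be built from the KKT system, see [6] and, for bilevel programs, [25]. They need differentiable data and one additional variable for each constraint.

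The closest earlier work is that of Harms, Hoheisel, and Kanzow [10], which develops an idea of Dietrich [4]; see [11] for Nash games. They assume that $F$ is affine and that $S$ has a closed convex graph and a fixed point. The regularized gap function is then a difference of convex functions, and the duality of Toland [23] and Singer [20] produces a continuously differentiable function on $\mathbb R^n$. By their main result [10, Theorem 3.11], its zeros yield solutions of (1), and every solution that satisfies a subdifferentiability condition arises in this way. They leave open under which conditions stationary points are zeros. In bilevel programming, Gao et al. [9] later showed that a regularized value function remains weakly convex without joint convexity of the objective, but their result still requires jointly convex constraints.

We construct a dual gap function $d$ on $\mathbb R^{n+1}$ which improves this theory in three respects.

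- **A larger class.** We allow any DC mapping $F$ and sets $S(x)=\{z\mid \hat s(c(x),z)\in K\}$, where $K$ is closed and convex, $c$ is DC, $\hat s$ is $C^{1,1}$, and the constraint is convex in $z$. Then $\nabla d$ is globally Lipschitz, and the zeros of $d$ yield exactly the KKT points (Theorem 3.7). For the problems in [10], these are the solutions recovered there. Once a convex control function for the data is known, $d$ and $\nabla d$ are evaluated by two convex programs. The additional variable cannot be avoided in general (Example 3.9).
- **Stationary points.** For $C^{1,1}$ data that satisfy a regularity condition, every stationary point of $d$ is a zero (Theorem 4.4). We verify regularity for linear constraints with a variable right-hand side under a $P_0$ condition, and for graph-convex mappings and moving sets under the condition of Nesterov and Scrimali [17]. The corresponding statement for the function from [10] is false (Example 4.9).
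- **Global convergence.** For the last two classes, $d$ provides a global error bound, and the points recovered from the gradient method converge to the solution from any starting point (Proposition 5.3 and Corollary 5.4).

Several ingredients are known. The dualization follows [4, 10] and is closely related to smoothing by differences of Moreau envelopes [14, 21]. A penalty parameter is used as a variable in [15], and control functions for DC mappings come from [13, 24]. Two observations appear to be new. First, the quadratically penalized gap function becomes DC, up to and including penalty parameter zero, if this parameter is measured as the height above the graph of a suitable convex function. Second, a cube root term removes the false critical points on that graph.

Section 2 collects some tools. Section 3 constructs $d$ and proves the main theorem. Stationary points are studied in Section 4 and the gradient method in Section 5. Section 6 comments on the limitations of the approach.

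We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball of $\mathbb R^n$. For a nonempty closed convex set $K$, the symbols $P_K$, $N_K$, $\delta_K$, and $\sigma_K$ denote the projection, the normal cone, the indicator function, and the support function. Jacobians are denoted by $JF$, $J_xs$, $J_zs$. A mapping is $C^{1,1}$ if it is differentiable with a *locally* Lipschitz Jacobian.

## 2 Preliminaries

We use the terminology of [19]. In particular, $f^*$ is the conjugate and $\partial f$ the subdifferential of a convex function $f$, and lsc means lower semicontinuous.

**Definition 2.1** *A mapping defined on $\mathbb R^n$ is called* DC *if each component is the difference of two finite convex functions.*

DC mappings are locally Lipschitz. The class contains all $C^{1,1}$ mappings and is closed under sums, products, finite maxima and minima, and compositions, see [13, 24].

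The next two lemmas are standard, cf. [19, Chapters 11 and 12]. For the first one, note that $\nabla f^*$ is the proximal mapping of $f-\frac12\|\cdot\|^2$.

**Lemma 2.2** *Let $f$ be proper, lsc, and strongly convex with modulus $1$. Then:*

*(a) $f^*$ is finite and differentiable, and $w=\nabla f^*(y)$ if and only if $y\in\partial f(w)$. In this case, $f^*(y)=y^Tw-f(w)$.*

*(b) $f(w)+f^*(y)-y^Tw\ge\frac12\|w-\nabla f^*(y)\|^2$ for all $w,y$.*

*(c) $2\nabla f^*-I$ is nonexpansive.*

**Lemma 2.3** *Let $K\subset\mathbb R^m$ be nonempty, closed, and convex, and put $\Lambda:=\operatorname{dom}\sigma_K$. Define $\pi_0:=\delta_K$ and $\pi_t:=\frac1{2t}\operatorname{dist}^2(\cdot,K)$ for $t>0$. Then*

$$\pi_t(p)=\sup_{\lambda\in\Lambda}\Big[\lambda^Tp-\sigma_K(\lambda)-\frac t2\|\lambda\|^2\Big]\qquad\forall t\ge0. \tag{2}$$

*For $t>0$, this function is continuously differentiable in $(p,t)$. The supremum is then attained at $\lambda=\nabla\pi_t(p)=(p-P_K(p))/t$, and $\lambda\in N_K(p-t\lambda)$.*

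We also use Danskin's theorem [3, Section 4.3]. If a continuously differentiable function is minimized over a fixed compact set and the minimizer is unique for each parameter, then the optimal value is continuously differentiable. Its gradient is the partial gradient with respect to the parameter, taken at the minimizer.

Finally, we state the existence result of Nesterov and Scrimali [17].

**Theorem 2.4** *Let $F$ be strongly monotone with modulus $\mu>0$ and Lipschitz with modulus $L$. Let $S$ have nonempty closed convex values, and suppose that, for some $\kappa<\mu/L$,*

$$\|P_{S(x)}(p)-P_{S(x')}(p)\|\le\kappa\|x-x'\|\qquad\forall x,x',p\in\mathbb R^n.$$

*Then the QVI has exactly one solution.*

## 3 The Lifted Dual Gap Function

We fix a parameter $\alpha>0$. The following assumption is in force for the rest of the paper.

**Assumption 3.1**

*(a) $F$ is DC.*

*(b) $S(x)=\{z\mid s(x,z)\in K\}$, where $K\subset\mathbb R^m$ is nonempty, closed, and convex, and $s(x,z)=\hat s(c(x),z)$ with a DC mapping $c:\mathbb R^n\to\mathbb R^r$ and a $C^{1,1}$ mapping $\hat s:\mathbb R^r\times\mathbb R^n\to\mathbb R^m$.*

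*(c) $\lambda^Ts(x,\cdot)$ is convex for all $x\in\mathbb R^n$ and $\lambda\in\Lambda=\operatorname{dom}\sigma_K$.*

Every $S$ with a nonempty closed convex graph is covered by $s(x,z)=(x,z)$ and $K=\operatorname{gph}S$. For $K=(-\infty,0]^m$, condition (c) says that each $s_i(x,\cdot)$ is convex. It holds for every $K$ if $s$ is affine in $z$. Thus bilinear constraints, conic constraints with state-dependent coefficients, and nonsmooth obstacles $z\le c(x)$ are all admitted.

We call $x$ a *KKT point* if $s(x,x)\in K$ and

$$F(x)+J_zs(x,x)^T\lambda=0\quad\text{for some }\lambda\in N_K(s(x,x)). \tag{3}$$

Writing $z=x+e$, we introduce the Lagrangian

$$\mathcal L_\lambda(x,e):=F(x)^Te+\frac\alpha2\|e\|^2+\lambda^Ts(x,x+e)\qquad(\lambda\in\Lambda).$$

It is convex in $e$, but usually not in $(x,e)$. Our first aim is to repair this for all $\lambda$ with a single function of $x$.

**Definition 3.2** *A function $\varphi:\mathbb R^n\to\mathbb R$ is a* control function *if $\varphi-\|\cdot\|^2$ is convex and, for every $\lambda\in\Lambda$,*

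$$(x,e)\mapsto\mathcal L_\lambda(x,e)+\big(1+\tfrac12\|\lambda\|^2\big)\varphi(x)\quad\text{is convex on }\mathbb R^n\times\mathbb B. \tag{4}$$

For instance, if $F(x)=Ax+b$ and $s$ is affine, completing the square shows that $\varphi(x)=\big(1+\frac{\|A\|^2}{2\alpha}\big)\|x\|^2$ is a control function.

**Lemma 3.3** *A control function exists. If $F$ and $s$ are $C^{1,1}$, it can be chosen continuously differentiable.*

**Proof.** Put $C(x):=(x,F(x),c(x))$ and, for $p=(p_1,p_2,p_3)$,

$$H_\lambda(p,e):=p_2^Te+\lambda^T\hat s(p_3,p_1+e).$$

Then $\mathcal L_\lambda(x,e)=H_\lambda(C(x),e)+\frac\alpha2\|e\|^2$. Write the components of $C$ as differences $\chi_i^+-\chi_i^-$ of finite convex functions, and let $\chi:=\|\cdot\|^2+\sum_i(\chi_i^++\chi_i^-)$. After adding a constant, $\chi\ge0$. If $F$ and $s$ are $C^{1,1}$, we take instead $c(x)=x$, $\hat s=s$, and $\chi:=\|\cdot\|^2$. In both cases, the sets $\Omega_j:=\{x\mid\chi(x)<j\}$, $j=1,2,\dots$, are open, bounded, and convex.

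Fix $j$. Let $(x^0,e^0),(x^1,e^1)\in\Omega_j\times\mathbb B$ have midpoint $(\bar x,\bar e)$, and put

$$p^i:=C(x^i),\qquad\bar p:=C(\bar x),\qquad\Delta:=\tfrac12\big(\chi(x^0)+\chi(x^1)\big)-\chi(\bar x).$$

There is a constant $M_j$, independent of the two points, such that

$$\|p^i-\bar p\|^2\le M_j\Delta,\qquad\big\|\tfrac12(p^0+p^1)-\bar p\big\|\le M_j\Delta. \tag{5}$$

The first inequality holds because $C$ is Lipschitz on $\Omega_j$ and $\Delta\ge\|x^i-\bar x\|^2$. The second follows componentwise from the convexity of $\chi_i^\pm$ or, in the $C^{1,1}$ case, from Taylor's formula.

On the product of $\mathbb B$ and a ball containing $C(\Omega_j)$, both the norm and the Lipschitz modulus of $\nabla H_\lambda$ are at most $N:=N_j(1+\|\lambda\|)$, with $N_j$ independent of $\lambda$. Hence

$$\begin{aligned}
H_\lambda(p^i,e^i)&\ge H_\lambda(\bar p,e^i)+\nabla_pH_\lambda(\bar p,\bar e)^T(p^i-\bar p)-N\|e^i-\bar e\|\|p^i-\bar p\|-\tfrac N2\|p^i-\bar p\|^2\\
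&\ge H_\lambda(\bar p,e^i)+\nabla_pH_\lambda(\bar p,\bar e)^T(p^i-\bar p)-\tfrac\alpha2\|e^i-\bar e\|^2-\big(\tfrac N2+\tfrac{N^2}{2\alpha}\big)\|p^i-\bar p\|^2.
\end{aligned}$$

We add $\frac\alpha2\|e^i\|^2$ and average over $i=0,1$. Since $H_\lambda(\bar p,\cdot)$ is convex, (5) gives

$$\tfrac12\big(\mathcal L_\lambda(x^0,e^0)+\mathcal L_\lambda(x^1,e^1)\big)\ge\mathcal L_\lambda(\bar x,\bar e)-\big(\tfrac{3N}2+\tfrac{N^2}{2\alpha}\big)M_j\Delta.$$

The factor of $\Delta$ is at most $k_j(1+\frac12\|\lambda\|^2)$ for some $k_j$ independent of $\lambda$. Thus $\mathcal L_\lambda+(1+\frac12\|\lambda\|^2)k_j\chi$ is midpoint convex on $\Omega_j\times\mathbb B$. Being continuous, it is convex there.

We may assume $1\le k_1\le k_2\le\cdots$. Choose a continuously differentiable convex function $\omega:\mathbb R\to\mathbb R$ with $\omega'\ge1$ everywhere and $\omega'\ge k_j$ on $[j-2,\infty)$ for every $j$. Put $\varphi:=\omega\circ\chi$. Then $\varphi-\chi$, and hence $\varphi-\|\cdot\|^2$, is convex.

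Every point of $\mathbb R^n$ is the center of a ball on which $j-2<\chi<j$ for some $j$. On this ball, $\varphi-k_j\chi$ is a nondecreasing convex function of $\chi$ and therefore convex. So the function in (4) is locally convex, and hence convex, on $\mathbb R^n\times\mathbb B$. In the $C^{1,1}$ case, $\varphi=\omega(\|\cdot\|^2)$ is continuously differentiable. $\square$

We next penalize the constraints in the regularized gap function. For $t\ge0$, let

$$Q(x,e,t):=F(x)^Te+\frac\alpha2\|e\|^2+\pi_t(s(x,x+e)),$$

$$U(x,t):=Q(x,0,t),\qquad V(x,t):=\min_{e\in\mathbb B}Q(x,e,t),\qquad G:=U-V\ge0,$$

where $G:=+\infty$ whenever $U=+\infty$. For $\lambda\in\Lambda$ and all $t\in\mathbb R$, we also put

$$V_\lambda(x,t):=\min_{e\in\mathbb B}\mathcal L_\lambda(x,e)-\sigma_K(\lambda)-\frac t2\|\lambda\|^2.$$

**Lemma 3.4** *The following statements hold:*

*(a) $U$ and $V$ are lsc and nonincreasing in $t$, and they are finite and continuous for $t>0$. Moreover, $V(x,t)\ge-\|F(x)\|$, $V\ge V_\lambda$ for all $\lambda\in\Lambda$, and $V(x,t)\to V(x,0)$ as $t\downarrow0$.*

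*(b) $G(x,0)=0$ if and only if $x$ solves the QVI.*

*(c) For $t>0$, the minimum defining $V(x,t)$ is attained at a unique $e$. With $\lambda:=\nabla\pi_t(s(x,x+e))$, we have $V(x,t)=V_\lambda(x,t)$, and there is $\nu\ge0$ such that*

$$F(x)+J_zs(x,x+e)^T\lambda+(\alpha+\nu)e=0,\qquad G(x,t)\ge\frac\alpha2\|e\|^2+\nu. \tag{6}$$

**Proof.** (a) By (2),

$$Q(x,e,t)=\sup_{\lambda\in\Lambda}\Big[\mathcal L_\lambda(x,e)-\sigma_K(\lambda)-\frac t2\|\lambda\|^2\Big]. \tag{7}$$

Hence $Q$ is lsc and nonincreasing in $t$. It is continuous for $t>0$. These properties pass to $V$ because $\mathbb B$ is compact. The lower bounds are immediate, and the limit follows from monotonicity and lower semicontinuity.

(b) $G(x,0)=0$ means that $x\in S(x)$ and that $e=0$ minimizes $F(x)^Te+\frac\alpha2\|e\|^2$ on the convex set $\mathbb B\cap(S(x)-x)$. Since $0\in\operatorname{int}\mathbb B$, the optimality condition of this problem is equivalent to (1).

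(c) The function $Q(x,\cdot,t)$ is differentiable and strongly convex with modulus $\alpha$. Its unique minimizer on $\mathbb B$ satisfies $\nabla_eQ(x,e,t)=-\nu e$ with $\nu\ge0$ and $\nu(1-\|e\|)=0$. This is the equation in (6). Strong convexity gives

$$Q(x,0,t)-Q(x,e,t)\ge\nu\|e\|^2+\frac\alpha2\|e\|^2=\nu+\frac\alpha2\|e\|^2.$$

The convex function $\mathcal L_\lambda(x,\cdot)$ has the same gradient at $e$ as $Q(x,\cdot,t)$, so $e$ minimizes it on $\mathbb B$. As $\lambda$ attains the supremum in (7), we get $V(x,t)=V_\lambda(x,t)$. $\square$

Now fix a control function $\varphi$. For $w=(x,\tau)\in\mathbb R^{n+1}$, let

$$\theta(w):=\tau-\varphi(x),\qquad q(w):=2\varphi(x)+\tfrac12\|w\|^2,\qquad E:=\{w\mid\theta(w)\ge0\}=\operatorname{epi}\varphi.$$

For $w\in E$, we use the height $t=\theta(w)$ as the penalty parameter and define

$$\begin{aligned}
h(w)&:=V(x,t)+q(w),\\
f(w)&:=t+\max\Big\{\tfrac12\big(U(x,t)+V(x,t)\big),\ U(x,t)-t^{1/3}\Big\}+q(w).
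\end{aligned} \tag{8}$$

Outside $E$, both functions are $+\infty$. Then $f\ge h$, and on $\operatorname{dom}f$,

$$f(w)-h(w)=\psi(x,t):=t+\max\big\{\tfrac12G(x,t),\ G(x,t)-t^{1/3}\big\}. \tag{9}$$

In particular, $t+\frac12G\le\psi\le t+G$. The purpose of the second entry in the maximum will become clear in Lemma 4.3.

**Lemma 3.5** *The functions $f$ and $h$ are lsc, finite on $\operatorname{int}E$, and strongly convex with modulus $1$. For each $\lambda\in\Lambda$, the function $h_\lambda(w):=V_\lambda(x,\theta(w))+q(w)$ is finite and convex on $\mathbb R^{n+1}$, and $h_\lambda\le h$.*

**Proof.** By (7), we have on $E\times\mathbb B$

$$Q(x,e,\theta(w))+\varphi(x)=\sup_{\lambda\in\Lambda}\Big[\mathcal L_\lambda(x,e)+\big(1+\tfrac12\|\lambda\|^2\big)\varphi(x)-\sigma_K(\lambda)-\frac\tau2\|\lambda\|^2\Big]. \tag{10}$$

Each bracket is continuous and, by (4), convex in $(x,\tau,e)$. Setting $e=0$ and minimizing over $e\in\mathbb B$, respectively, shows that

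$$\tilde U(w):=U(x,\theta(w))+\varphi(x),\qquad\tilde V(w):=V(x,\theta(w))+\varphi(x)$$

are convex and lsc on $E$. Since $\theta$ is concave, $-\theta^{1/3}$ is convex and continuous on $E$. The claims on $f$ and $h$ now follow from

$$h=\tilde V+\varphi+\tfrac12\|w\|^2,\qquad f=\tau+\max\big\{\tfrac12(\tilde U+\tilde V),\ \tilde U-\theta^{1/3}\big\}+\tfrac12\|w\|^2.$$

Minimizing a single bracket of (10) over $e\in\mathbb B$ shows that $h_\lambda$ is finite and convex. Lemma 3.4 (a) gives $h_\lambda\le h$. $\square$

**Definition 3.6** *The* lifted dual gap function *is $d:=h^*-f^*:\mathbb R^{n+1}\to\mathbb R$. We write $x(y)$ for the vector of the first $n$ components of $\nabla f^*(y)$ and put $t(y):=\theta(\nabla f^*(y))$.*

Replacing $V(x,t)$ by $Q(x,e,t)$ in (8) and using (10), we see that each of the two conjugates is computed by one convex program in $(w,e)\in E\times\mathbb B$. The $w$-part of its solution is unique and equals the gradient of the conjugate.

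We can now prove the main result.

**Theorem 3.7** *Let Assumption 3.1 hold, let $\alpha>0$, and let $\varphi$ be any control function. Then:*

*(a) $d$ is differentiable on $\mathbb R^{n+1}$, and $\nabla d$ is globally Lipschitz with modulus $1$.*

*(b) $d(y)\ge t(y)+\frac12G(x(y),t(y))\ge0$ for all $y$.*

*(c) If $d(y)=0$, then $x(y)$ solves the QVI and is a KKT point.*

*(d) For every KKT point $\bar x$, there is a $y$ with $d(y)=0$ and $x(y)=\bar x$.*

*(e) For every solution $\bar x$, with or without a multiplier, there is a sequence $\{y^k\}$ with $d(y^k)\to0$ and $x(y^k)\to\bar x$.*

**Proof.** (a) By Lemmas 2.2 and 3.5, $\nabla d$ is half the difference of the nonexpansive mappings $2\nabla h^*-I$ and $2\nabla f^*-I$.

(b) Put $a:=\nabla h^*(y)$ and $b:=\nabla f^*(y)$. Lemma 2.2 (a) and (9) give

$$d(y)=\psi(x(y),t(y))+\big[h(b)-h(a)+y^T(a-b)\big]. \tag{11}$$

The bracket equals $h(b)+h^*(y)-y^Tb$. By Lemma 2.2 (b), therefore,

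$$d(y)\ge\psi(x(y),t(y))+\tfrac12\|a-b\|^2, \tag{12}$$

which implies (b).

(c) Let $x:=x(y)$. By (12), we have $t(y)=0$, $G(x,0)=0$, and $a=b=(x,\varphi(x))$. Hence $x$ solves the QVI by Lemma 3.4 (b), and $V(x,0)=0$.

Since $y\in\partial h(x,\varphi(x))$, the subgradient inequality at the points $(x,\varphi(x)+t)$ yields a constant $\rho\ge0$ with $V(x,t)\ge-\rho t$ for all $t\in(0,1]$. Let $\lambda_t$ be the multiplier from Lemma 3.4 (c). Then

$$\mathcal L_{\lambda_t}(x,e)-\sigma_K(\lambda_t)-\frac t2\|\lambda_t\|^2\ge-\rho t\qquad\forall e\in\mathbb B. \tag{13}$$

As $s(x,x)\in K$, we have $\mathcal L_{\lambda_t}(x,0)\le\sigma_K(\lambda_t)$. Thus $\|\lambda_t\|^2\le2\rho$, and $\lambda_t$ has an accumulation point $\lambda$ as $t\downarrow0$. Since $\sigma_K$ is lsc, (13) implies

$$\mathcal L_\lambda(x,e)\ge\sigma_K(\lambda)\ge\lambda^Ts(x,x)=\mathcal L_\lambda(x,0)\qquad\forall e\in\mathbb B.$$

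For $e=0$, this shows $\lambda\in N_K(s(x,x))$. It also shows $\nabla_e\mathcal L_\lambda(x,0)=0$, which is (3).

(d) Let $\lambda$ satisfy (3) at $\bar x$. Then $e=0$ minimizes the convex function $\mathcal L_\lambda(\bar x,\cdot)$, with value $\sigma_K(\lambda)$. Hence

$$0=V_\lambda(\bar x,0)\le V(\bar x,0)\le U(\bar x,0)=0.$$

So the three functions $h_\lambda\le h\le f$ agree at $\bar w:=(\bar x,\varphi(\bar x))$. Being finite and convex, $h_\lambda$ has a subgradient $y$ at $\bar w$. This $y$ also belongs to $\partial h(\bar w)$ and $\partial f(\bar w)$. Thus $\nabla h^*(y)=\nabla f^*(y)=\bar w$, and (11) gives $d(y)=0$.

(e) Let $w^k:=(\bar x,\varphi(\bar x)+1/k)\in\operatorname{int}E$ and choose $y^k\in\partial h(w^k)$. Fenchel's inequality for $f$ and Lemma 3.4 give

$$d(y^k)\le f(w^k)-h(w^k)\le\tfrac1k-V(\bar x,\tfrac1k)\to0.$$

By (12), $\|\nabla f^*(y^k)-w^k\|\to0$, so $x(y^k)\to\bar x$. $\square$

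**Remark 3.8** Let $F$ be affine, $s(x,z)=(x,z)$, and $K=\operatorname{gph}S$, and suppose that $X:=\{x\mid x\in S(x)\}\neq\emptyset$. The dual gap function of [10] is $h_\alpha^*-f_\alpha^*$, where

$$\begin{aligned}
f_\alpha(x)&=\tfrac\alpha2\|x\|^2+\tfrac1{2\alpha}\|F(x)\|^2+\delta_X(x),\\
h_\alpha(x)&=\inf_z\Big[\tfrac\alpha2\|x\|^2+\tfrac\alpha2\big\|z-x+\tfrac1\alpha F(x)\big\|^2+\delta_K(x,z)\Big].
\end{aligned} \tag{14}$$

It recovers the solutions $\bar x$ with $\partial h_\alpha(\bar x)\ne\emptyset$. At a solution, the infimum in (14) is attained at $z=\bar x$. Hence $y\in\partial h_\alpha(\bar x)$ if and only if $(y,0)$ is a subgradient of the bracket at $(\bar x,\bar x)$. Such a $y$ exists if and only if $(u,-F(\bar x))\in N_K(\bar x,\bar x)$ for some $u$, which is (3). For this class, Theorem 3.7 thus recovers the same solutions as [10, Theorem 3.11].

For the larger class, $n$ dual variables do not suffice.

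**Example 3.9** Let $n=1$, $F\equiv1$, $s(x,z)=x^2(x-z)$, and $K=(-\infty,0]$. Then $S(0)=\mathbb R$ and $S(x)=[x,\infty)$ for $x\ne0$. The solution set is $\mathbb R\setminus\{0\}$, and each solution has the multiplier $1/x^2$.

A dual gap function in one variable would have a closed zero set $Z\subset\mathbb R$. It would recover solutions by the derivative $g$ of a differentiable convex function, and $g$ is continuous and nondecreasing. Suppose that $g(Z)=\mathbb R\setminus\{0\}$. Choose $y_0,y_k\in Z$ with $g(y_0)=-1$ and $g(y_k)=1/k$ for $k\ge1$. Then $y_1>y_2>\dots>y_0$. Hence $y_k$ converges to some $\bar y\in Z$ with $g(\bar y)=0$, a contradiction. $\Diamond$

## 4 Stationary Points of the Dual Gap Function

We now turn to the question left open in [10]. In this section and the next one, we also make the following assumption. By Lemma 3.3, its second part can always be arranged.

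**Assumption 4.1** *The mappings $F$ and $s$ are $C^{1,1}$, and the control function $\varphi$ is continuously differentiable.*

For $t>0$, put

$$A_{x,t}(z):=JF(x)^Tz+\big(J_xs(x,z)+J_zs(x,z)\big)^T\nabla\pi_t(s(x,z)).$$

By Danskin's theorem, $V$ and $G$ are continuously differentiable for $t>0$. With $e$ from Lemma 3.4 (c), we have

$$\nabla_xG(x,t)=A_{x,t}(x)-A_{x,t}(x+e). \tag{15}$$

**Definition 4.2** *The data $(F,s,K)$ are* regular *if $A_{x,t}(z)\ne A_{x,t}(x)$ whenever $t>0$ and $z\ne x$.*

This condition concerns only $t>0$. The following lemma, which rests on the cube root in (8), deals with the boundary $t=0$.

**Lemma 4.3** *Let $\nabla f^*(y)=(x,\tau)$ and $t=t(y)$. If $G(x,t)>2t^{1/3}$, then*

$$t>0\qquad\text{and}\qquad y_{n+1}\le1+\tau-\tfrac13t^{-2/3}.$$

*In particular, $t(y)=0$ implies $G(x(y),0)=0$.*

**Proof.** We first note that $G(x,t+\varepsilon)>2(t+\varepsilon)^{1/3}$ for all small $\varepsilon>0$. For $t>0$, this follows by continuity. For $t=0$, the finiteness of $f(x,\tau)$ gives $U(x,\cdot)\equiv0$, so that $G(x,\varepsilon)\ge G(x,0)>0$.

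Consequently, the maximum in (8) is attained by its second entry at both $(x,\tau)$ and $(x,\tau+\varepsilon)$. Since $y\in\partial f(x,\tau)$ and $U$ is nonincreasing in $t$,

$$\varepsilon y_{n+1}\le f(x,\tau+\varepsilon)-f(x,\tau)\le\varepsilon-\big((t+\varepsilon)^{1/3}-t^{1/3}\big)+\varepsilon\tau+\tfrac12\varepsilon^2.$$

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. For $t=0$, the right-hand side tends to $-\infty$, which is impossible. For $t>0$, we obtain the stated bound. $\square$

**Theorem 4.4** *Let Assumptions 3.1 and 4.1 hold, and let the data be regular. If $\nabla d(y)=0$, then $d(y)=0$, and $x(y)$ solves the QVI.*

**Proof.** Let $w:=\nabla f^*(y)=\nabla h^*(y)$, $x:=x(y)$, and $t:=t(y)$. By (11), $d(y)=\psi(x,t)$. If $t=0$, this value is zero by Lemma 4.3, and Theorem 3.7 (c) applies. It remains to exclude $t>0$.

If $t>0$, then $h$ is differentiable at $w$, so $\nabla h(w)=y\in\partial f(w)$. Hence $(f-h)(w')\ge(f-h)(w)-o(\|w'-w\|)$. Since $\varphi$ is locally Lipschitz, this gives

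$$\psi(x',t')\ge\psi(x,t)-o(\|x'-x\|+|t'-t|). \tag{16}$$

For fixed $t$, the function $\psi$ depends on $G$ with slope at least $\frac12$. Taking $x'=x-\varepsilon\nabla_xG(x,t)$ and $t'=t$ in (16) therefore shows $\nabla_xG(x,t)=0$. By (15) and regularity, $e=0$, and so $G(x,t)=0$.

As $G$ is nonnegative and differentiable, $G(x,t')=o(|t'-t|)$. Thus $\psi(x,t)=t$ and $\psi(x,t')\le t'+o(|t'-t|)$. This contradicts (16) as $t'\uparrow t$. $\square$

We verify regularity for two classes. The first involves a $P_0$ condition of the kind used for KKT systems in [6, 7]. Recall that a $P_0$-matrix is one whose principal minors are all nonnegative.

**Proposition 4.5** *Let $s(x,z)=Dz-c(x)$ with $D\in\mathbb R^{m\times n}$, and let $K=(-\infty,0]^m$. Suppose that, for every $x$, the matrix $JF(x)$ is nonsingular and $M(x):=(D-Jc(x))JF(x)^{-1}D^T$ is a $P_0$-matrix. Then the data are regular.*

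**Proof.** Here $\nabla\pi_t(p)=\max\{p,0\}/t$ componentwise. Hence $\nabla\pi_t(s(x,z))-\nabla\pi_t(s(x,x))=WD(z-x)$ with a nonnegative diagonal matrix $W$, and

$$A_{x,t}(z)-A_{x,t}(x)=\big[JF(x)+D^TW(D-Jc(x))\big]^T(z-x).$$

The matrix in brackets has determinant $\det JF(x)\cdot\det(I+WM(x))$. Expansion in principal minors shows that the second factor is at least $1$. $\square$

The second class needs no description of $S$ by inequalities.

**Assumption 4.6**

*(a) $F$ is $C^{1,1}$, strongly monotone with modulus $\mu>0$, and Lipschitz with modulus $L$.*

*(b) $S(x)=T(c(x))$, where $c:\mathbb R^n\to\mathbb R^r$ is $C^{1,1}$ and Lipschitz with modulus $l_c$. The mapping $T:\mathbb R^r\rightrightarrows\mathbb R^n$ has nonempty values and a closed convex graph, and*

$$\|P_{T(\xi)}(p)-P_{T(\xi')}(p)\|\le l\|\xi-\xi'\|\qquad\forall\xi,\xi',p.$$

*(c) $\kappa:=l\,l_c<\mu/L$.*

In this case, we always use $s(x,z)=(c(x),z)$ and $K=\operatorname{gph}T$, so that Assumption 3.1 holds. For graph-convex $S$, take $c(x)=x$; then the projection estimate in (b) and the bound (c) are exactly those of Theorem 2.4. For a moving set $S(x)=c(x)+K_0$ with $K_0$ nonempty, closed, and convex, take $T(\xi)=\xi+K_0$ and $l=1$.

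We abbreviate $\sigma(\xi,v):=\sigma_{T(\xi)}(v)$.

**Lemma 4.7** *Let Assumption 4.6 hold. Then:*

*(a) For all $\xi,\xi',v,v'$,*

$$\sigma(\xi,v)+\sigma(\xi',v')\le\sigma(\xi',v)+\sigma(\xi,v')+l\|\xi-\xi'\|\|v-v'\|. \tag{17}$$

*In particular, if $\sigma(\cdot,v)$ is finite at one point, then it is finite everywhere and Lipschitz with modulus $l\|v\|$.*

*(b) Let $t>0$, $(u,v):=\nabla\pi_t(c(x),z)$, $\xi:=c(x)-tu$, and $\zeta:=z-tv$. Then $\zeta\in T(\xi)$ and*

$$v^T\zeta=\sigma(\xi,v)\ge\sigma(\xi',v)+u^T(\xi'-\xi)\qquad\forall\xi'. \tag{18}$$

**Proof.** (a) For $\varepsilon>0$, let $\sigma^\varepsilon(\xi,v):=\max_{z\in T(\xi)}[v^Tz-\frac\varepsilon2\|z\|^2]$. Its gradient in $v$ is $P_{T(\xi)}(v/\varepsilon)$. Hence $\sigma^\varepsilon(\xi,\cdot)-\sigma^\varepsilon(\xi',\cdot)$ is Lipschitz with modulus $l\|\xi-\xi'\|$, which is (17) for $\sigma^\varepsilon$. Since $\sigma^\varepsilon\uparrow\sigma$ as $\varepsilon\downarrow0$, (17) follows. For the last claim, take $v'=0$.

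(b) By Lemma 2.3, $(u,v)\in N_K(\xi,\zeta)$. Thus $u^T\xi'+v^T\zeta'\le u^T\xi+v^T\zeta$ for all $\xi'$ and all $\zeta'\in T(\xi')$. Taking the supremum over $\zeta'$ gives (18). $\square$

**Proposition 4.8** *Under Assumption 4.6, the data are regular.*

**Proof.** Let $(u,v,\xi)$ and $(u',v',\xi')$ be the quantities of Lemma 4.7 (b) at $(c(x),z)$ and $(c(x),x)$, respectively. Put $e:=z-x$, $\Delta u:=u-u'$, and $\Delta v:=v-v'$. Then $\xi'-\xi=t\Delta u$. Adding the two corresponding inequalities (18) and using (17), we find

$$t\|\Delta u\|^2\le\sigma(\xi,v)-\sigma(\xi',v)+\sigma(\xi',v')-\sigma(\xi,v')\le lt\|\Delta u\|\|\Delta v\|.$$

So $\|\Delta u\|\le l\|\Delta v\|$. The monotonicity of $\nabla\pi_t$ also gives $e^T\Delta v\ge0$.

Suppose that $A_{x,t}(z)=A_{x,t}(x)$, and put $p:=JF(x)^Te$. Then $p+\Delta v=-Jc(x)^T\Delta u$, and hence $\|p+\Delta v\|\le\kappa\|\Delta v\|$. If $\Delta v=0$, then $p=0$, and $e=0$ by strong monotonicity. Otherwise, let $\beta:=\|p\|^2/\|\Delta v\|^2$. Expanding the squares shows

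$$\|p+\beta\Delta v\|^2=\beta\|p+\Delta v\|^2\le\kappa^2\|p\|^2.$$

Therefore

$$\mu\|e\|^2\le e^Tp\le e^T(p+\beta\Delta v)\le\kappa L\|e\|^2,$$

and again $e=0$. $\square$

Thus $d$ has no false stationary points under Assumption 4.6. For the dual gap function of [10], this fails however small $\kappa>0$ is.

**Example 4.9** Let $\alpha>0$ and $\kappa\in(0,1)$ be arbitrary. Put $\beta:=2/(\alpha\kappa)$, $a:=(1,\beta)$, and

$$F(x)=x-a,\qquad S(x)=\{z\in\mathbb R^2\mid z_2\le-\kappa|x_1|\}.$$

The assumptions of [10] hold, and so does Assumption 4.6, with $c(x)=x$, $l=\kappa$, and $\mu=L=1$. The unique solution is $(1,-\kappa)$. In (14), we have

$$h_\alpha(x)=\tfrac\alpha2\|x\|^2+\tfrac\alpha2\max\big\{0,\ (1-\tfrac1\alpha)x_2+\tfrac\beta\alpha+\kappa|x_1|\big\}^2,$$

so $\bar y:=(0,\beta-\beta/\alpha)\in\partial h_\alpha(0)$. Hence $\bar y$ minimizes $h_\alpha^*$, with value $-h_\alpha(0)$.

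On the other hand, $\partial f_\alpha(0)=-a/\alpha+\{u\mid|u_1|\le\kappa u_2\}$. Since $\bar y+a/\alpha=(1/\alpha,\beta)$ and $\kappa\beta=2/\alpha$, the point $\bar y$ lies in the interior of $\partial f_\alpha(0)$. Thus $f_\alpha^*\equiv-f_\alpha(0)$ near $\bar y$.

Consequently, $\bar y$ is a local minimizer of $h_\alpha^*-f_\alpha^*$, with value $f_\alpha(0)-h_\alpha(0)=\frac1{2\alpha}>0$. The recovered point $\nabla f_\alpha^*(\bar y)=0$ is not a solution. In contrast, every stationary point of $d$ yields $(1,-\kappa)$. $\Diamond$

## 5 Global Convergence of the Gradient Method

Theorem 4.4 alone does not guarantee that a descent method succeeds, because its iterates could tend to infinity. We therefore study the iteration

$$y^{k+1}:=y^k-\gamma_k\nabla d(y^k),\qquad x^k:=x(y^k), \tag{19}$$

where $y^0\in\mathbb R^{n+1}$ is arbitrary and $\gamma_k\in[\gamma,1]$ for a fixed $\gamma\in(0,1]$. We say that the *Slater condition* holds at $\bar x$ if

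$$0\in\operatorname{int}\{s(\bar x,z)-p\mid z\in\mathbb R^n,\ p\in K\}.$$

**Lemma 5.1** *Let the Slater condition hold at $\bar x$. Suppose that $G(x^k,t_k)$ is bounded for some sequences $x^k\to\bar x$ and $t_k\to0$, $t_k\ge0$. Then $\bar x\in S(\bar x)$, and $V$ is finite and Lipschitz on a neighborhood of $(\bar x,0)$ in $\mathbb R^n\times[0,\infty)$.*

**Proof.** Suppose that $\bar x\notin S(\bar x)$. The convex function $\pi_1(s(\bar x,\cdot))$ is positive at $\bar x$ and vanishes on $S(\bar x)\ne\emptyset$. Hence it has a smaller value at $\bar x+e$ for some $e\in\mathbb B$. For large $k$, we have $x^k\notin S(x^k)$ and therefore $t_k>0$. But then

$$G(x^k,t_k)\ge\frac{\pi_1(s(x^k,x^k))-\pi_1(s(x^k,x^k+e))}{t_k}-\|F(x^k)\|-\frac\alpha2\to\infty,$$

a contradiction. So $\bar x\in S(\bar x)$.

We claim that the multipliers from Lemma 3.4 (c) are bounded for $(x,t)$ near $(\bar x,0)$ with $t>0$. Otherwise, there are points $(\tilde x^j,\tilde t_j)\to(\bar x,0)$ whose multipliers satisfy $\|\lambda^j\|\to\infty$ and $\lambda^j/\|\lambda^j\|\to\bar\lambda\neq0$. By Lemma 3.4,

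$$\mathcal L_{\lambda^j}(\tilde x^j,e)-\sigma_K(\lambda^j)\ge V(\tilde x^j,\tilde t_j)\ge-\|F(\tilde x^j)\|\qquad\forall e\in\mathbb B.$$

Dividing by $\|\lambda^j\|$ and passing to the limit, we get

$$\bar\lambda^Ts(\bar x,\bar x+e)\ge\sigma_K(\bar\lambda)\ge\bar\lambda^Ts(\bar x,\bar x)\qquad\forall e\in\mathbb B.$$

Thus $\bar\lambda\in\Lambda$, and $\bar x$ minimizes the convex function $\bar\lambda^Ts(\bar x,\cdot)$ locally, hence globally, with value $\sigma_K(\bar\lambda)$. So $\bar\lambda^T(s(\bar x,z)-p)\ge0$ for all $z\in\mathbb R^n$ and $p\in K$. This contradicts the Slater condition.

Hence there is an $R$ such that $V=\sup\{V_\lambda\mid\lambda\in\Lambda,\ \|\lambda\|\le R\}$ at all points near $(\bar x,0)$ with $t>0$. These functions $V_\lambda$ have a common Lipschitz modulus near $(\bar x,0)$. The resulting Lipschitz estimate for $V$ extends to $t=0$ by Lemma 3.4 (a). $\square$

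**Theorem 5.2** *Let Assumptions 3.1 and 4.1 hold, and let the data be regular. Suppose that the sequence $\{x^k\}$ from (19) is bounded and that the Slater condition holds at its accumulation points. Then $d(y^k)\to0$, and every accumulation point of $\{x^k\}$ solves the QVI.*

**Proof.** Put $a^k:=\nabla h^*(y^k)$, $b^k:=\nabla f^*(y^k)$, $t_k:=t(y^k)$, and $\eta_k:=\|a^k-b^k\|=\|\nabla d(y^k)\|$. By Theorem 3.7 (a),

$$d(y^{k+1})\le d(y^k)-\tfrac\gamma2\eta_k^2.$$

Hence $d(y^k)$ decreases to some $d_\infty\ge0$, and $\eta_k\to0$. By Theorem 3.7 (b), the sequences $\{t_k\}$ and $\{G(x^k,t_k)\}$ are bounded, and so is $\{b^k\}$. We assume $d_\infty>0$ and derive a contradiction in three steps.

*Step 1: Choice of a subsequence.* An accumulation point of $\{y^k\}$ would be a stationary point with value $d_\infty$. By Theorem 4.4, there is none, so $\|y^k\|\to\infty$. Thus $\|y^{k+1}\|>\|y^k\|$ for infinitely many $k$. For these $k$, (19) implies

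$$\eta_k>0\qquad\text{and}\qquad(y^k)^T(a^k-b^k)<\tfrac12\eta_k^2. \tag{20}$$

We pass to a subsequence of these indices along which $b^k$, and hence $a^k$, converges to some $\bar w=(\bar x,\bar\tau)\in E$.

The subgradients $y^k\in\partial h(a^k)$ are unbounded, so $\bar w\notin\operatorname{int}E$. Hence $t_k\to0$. By Lemma 5.1, $h$ is Lipschitz, with some modulus $C$, on a neighborhood of $\bar w$ in $E$.

*Step 2: A lower bound for $\|y^k\|$.* From (11) and (20), we obtain for large $k$

$$d_\infty\le t_k+G(x^k,t_k)+C\eta_k+\tfrac12\eta_k^2.$$

Therefore $G(x^k,t_k)>2t_k^{1/3}$ eventually. Lemma 4.3 gives $t_k>0$ and $\|y^k\|\ge\frac13t_k^{-2/3}-O(1)$. Consequently,

$$\sqrt{t_k}\,\|y^k\|\to\infty. \tag{21}$$

*Step 3: An upper bound for $\|y^k\|$.* Let $k$ be large, so that $t_k\le1$, and drop the index. Choose $N\ge1$ such that $\varphi$ is Lipschitz with modulus $N-1$ near $\bar x$. Then $\theta$ is Lipschitz with modulus $N$ near $\bar w$.

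Let $t':=\theta(a)\ge0$, and let $\varepsilon$ be the distance between the $x$-parts of $a$ and $b$. Then $\eta\le N(t+t'+\varepsilon)$. Using the convexity of $\varphi-\|\cdot\|^2$ and the inequality $t+\varepsilon^2\ge\sqrt t\,\varepsilon$, we get

$$\theta\Big(\frac{a+b}2\Big)\ge\frac{t+t'}2+\frac{\varepsilon^2}4\ge\frac{\sqrt t}4(t+t'+\varepsilon)\ge\frac{\sqrt t\,\eta}{4N}.$$

With $\rho:=\sqrt t\,\eta/(4N^2)$, the point $w:=\frac12(a+b)+\rho\,y/\|y\|$ therefore belongs to $E$. It also satisfies $\|w-a\|\le\eta$. By (20) and $y\in\partial h(a)$,

$$\rho\|y\|-\tfrac14\eta^2\le y^T(w-a)\le h(w)-h(a)\le C\eta.$$

Division by $\eta$ gives $\sqrt t\,\|y\|\le N^2(4C+\eta)$, which contradicts (21).

We have shown that $d_\infty=0$. Hence $t_k\to0$ and $G(x^k,t_k)\to0$ along the whole sequence. Let $\bar x$ be any accumulation point of $\{x^k\}$. Since $V\ge-G$, Lemma 5.1 yields $V(\bar x,0)\ge0=U(\bar x,0)$. Thus $G(\bar x,0)=0$, and $\bar x$ solves the QVI. $\square$

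Under Assumption 4.6, the boundedness of $\{x^k\}$ follows from a global error bound.

**Proposition 5.3** *Let Assumption 4.6 hold, and let $x^*$ be the unique solution of the QVI. There is a constant $C$ such that*

$$\|x(y)-x^*\|\le C\big(\sqrt{d(y)}+d(y)\big)\qquad\forall y\in\mathbb R^{n+1}.$$

**Proof.** The solution exists and is unique by Theorem 2.4. Put $x:=x(y)$, $t:=t(y)$, and $\rho:=\|x-x^*\|$. If $t=0$, then $x=x^*$ by Lemmas 4.3 and 3.4 (b). So let $t>0$.

Take $e$ and $\nu$ from Lemma 3.4 (c), and let $u,v,\xi,\zeta$ be as in Lemma 4.7 (b) with $z:=x+e$. Put $v^*:=-F(x^*)$. Since $x^*$ is a solution,

$$(v^*)^Tx^*=\sigma(c(x^*),v^*),\qquad v^Tx^*\le\sigma(c(x^*),v).$$

Lemma 4.7 gives

$$v^T\zeta\ge\sigma(c(x),v)+t\|u\|^2,\qquad(v^*)^T\zeta\le\sigma(\xi,v^*)\le\sigma(c(x),v^*)+lt\|u\|\|v^*\|.$$

Combining these four relations with $z=\zeta+tv$ and (17), we obtain

$$\begin{aligned}
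(v-v^*)^T(z-x^*)&\ge-\kappa\rho\|v-v^*\|+t\big(\|u\|^2-l\|u\|\|v^*\|\big)+t\big(\|v\|^2-\|v\|\|v^*\|\big)\\
&\ge-\kappa\rho\|v-v^*\|-C_0t,
\end{aligned}$$

where $C_0:=\frac14(1+l^2)\|v^*\|^2$.

By (6), $v^*-v=F(x)-F(x^*)+(\alpha+\nu)e$. We insert this and $z-x^*=(x-x^*)+e$. Assumption 4.6 (a) then yields

$$(\mu-\kappa L)\rho^2\le\big(L+(1+\kappa)(\alpha+\nu)\big)\|e\|\rho+C_0t.$$

Finally, (6) and Theorem 3.7 (b) show that $\|e\|\le2\sqrt{d(y)/\alpha}$, $\nu\|e\|\le2d(y)$, and $t\le d(y)$. Since $\mu-\kappa L>0$, solving the quadratic inequality for $\rho$ proves the claim. $\square$

**Corollary 5.4** *Let Assumption 4.6 hold, let $\alpha>0$, and let $\varphi$ be any continuously differentiable control function. Then, for every $y^0\in\mathbb R^{n+1}$, the iteration (19) satisfies $d(y^k)\to0$, and $x^k$ converges to the unique solution of the QVI.*

**Proof.** The data are regular by Proposition 4.8. Since $T$ has nonempty values, the set $\{(c(x),z)-p\mid z\in\mathbb R^n,\ p\in\operatorname{gph}T\}$ is all of $\mathbb R^{r+n}$. So the Slater condition holds everywhere. As $d(y^k)\le d(y^0)$, Proposition 5.3 shows that $\{x^k\}$ is bounded. Theorem 5.2 gives $d(y^k)\to0$, and Proposition 5.3 gives $x^k\to x^*$. $\square$

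## 6 Final Remarks

With one additional variable, the dual gap function approach needs neither an affine operator nor a graph-convex constraint mapping. For smooth regular data, the same variable serves to remove false stationary points.

Some limitations remain.

- A control function has to be known in order to evaluate $d$. The proof of Lemma 3.3 builds one from DC decompositions and local Lipschitz constants of the data.
- As in [10], solutions without a multiplier do not correspond to zeros. They are only reached in the limit, see Theorem 3.7 (e).
- Unlike in [10], the recovered point $x(y)$ need not belong to $S(x(y))$ when $d(y)>0$.
- We prove no rate of convergence and report no numerical tests. Under Assumption 4.6, linearly convergent fixed point methods are available [17]. Corollary 5.4 shows that minimizing $d$ is reliable for this class, but makes no claim about speed.

It would be interesting to extend the results of Sections 4 and 5 to nonsmooth DC data.
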